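\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\def\R{{\mathbb R}}
\def\E{{\mathrm E}}
\def\P{{\mathrm P}}
\def\Q{{\mathrm Q}}
\def\ii{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Nearest-Neighbor Radii after PCA under Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Hou and Lin showed that geometric mixing preserves the i.i.d.\ order $(k/n)^{1/s}$ of the $k$-nearest-neighbor radius, where $s$ is the local dimension and the ambient dimension $d$ plays no role. We show that this guarantee does not extend to principal components fitted on the same sample, and we find where it ends. For isotropic Gaussian ARMA$(1,1)$ data with positive autocorrelation and $d\lesssim n^4$, the radius among the leading $s\ge2$ standardized scores has exact order
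\[
(k/n)^{1/s}+(d/n^4)^{1/(3(s-1))}
\]
in every $L^p$, at every nonzero query. The i.i.d.\ scale therefore survives if and only if $d\lesssim n^{1+3/s}k^{3-3/s}$. The failure occurs even for $1$-dependent data. It occurs in no dimension if the observations are independent or the projection is fixed in advance. Above the threshold, the Kozachenko--Leonenko entropy estimate diverges to $-\infty$.
\end{abstract}

\section{Introduction}

High-dimensional observations are often compressed before their nearest neighbors are computed. The most familiar procedure fits principal component analysis (PCA) to the sample and searches among the leading scores. The distance from a query to its $k$th nearest score then sets the resolution of any local method that follows.

For $n$ independent points of local dimension $s$, this distance has order $(k/n)^{1/s}$ \cite{BD}. Gao, Hou and Lin \cite{GHL} proved that all its moments keep this order under geometric $\alpha$-mixing, once $k\gtrsim\log n$. Their bounds are free of the ambient dimension and carry over to fixed bi-Lipschitz encoders. Their experiments use a fitted PCA map, and their Section~5 cautions that the theory does not automatically cover an encoder learned from the dependent sample itself. We take up the question this leaves open:
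\begin{center}
\emph{Does the i.i.d.\ scale survive when the representation is fitted on the dependent sample?}
\end{center}

We study isotropic Gaussian data, for which all fixed projections have the same law. Any change of scale must then come from the fitting. The answer is governed by
\[
m\asymp\min\{n,(n^4/d)^{1/3}\}.
\]
Heuristically, the top $j$ eigenvalues of the temporal covariance matrix differ by about $(j/n)^2$, while the sampling noise on their eigenspace is about $\sqrt{j/d}$. These balance at $j=m$. PCA therefore mixes the $m$ slowest temporal modes and suppresses the others, and the scores lie along a curve of length about $m$. Such a curve stays at distance at least of order $m^{-1/(s-1)}$ from most points of $\R^s$, however many observations lie on it.

We prove this lower bound, and we prove that it is the only obstruction. The second task is harder, since it requires the entries of several sample eigenvectors to fill space jointly at a polynomially small scale. We obtain this by making small groups of population eigenvalues equal. The change has bounded $\chi^2$ divergence, and it creates an exact rotational symmetry that can be studied by Fourier analysis.

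\paragraph*{Our contributions.}
\begin{enumerate}
\item We prove a \emph{lower bound at most queries} for stationary Gaussian data with separable covariance and a nondegenerate spectral peak at zero. The marginal covariance is arbitrary.
\item For isotropic ARMA$(1,1)$ data, we prove a \emph{matching tail bound} for every $d\ge s$ and every $1\le k\le n/2$, with no logarithmic loss.
\item With a lower bound at each nonzero query, this gives the \emph{exact order of all moments} and the critical dimension $n^{1+3/s}k^{3-3/s}$.
\item We show that nearest-neighbor \emph{entropy estimation breaks down} above this dimension.
\end{enumerate}

\subsection{Related work}

\paragraph*{Nearest neighbors under dependence.}
Kulkarni and Posner \cite{KP} used covering arguments to bound nearest-neighbor distances under arbitrary sampling. The closest work is \cite{GHL}, whose formulation in terms of fixed-query moments and ball counts we adopt. Neither paper analyzes a representation chosen from the sample.

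\paragraph*{PCA of dependent data.}
It is well known that PCA can turn serial or spatial correlation into sinusoids and horseshoes \cite{NS,DGH,Shinn}. Antognini and Sohl-Dickstein \cite{AS} derive Lissajous curves for random walks and AR$(1)$ processes in the infinite-dimensional limit, where the Gram matrix is replaced by its mean. Onatski and Wang \cite{OW} analyze spurious factors in integrated data. The leading eigenvectors of the mean Gram matrix belong to Toeplitz theory \cite{KMS,Toep}. Sample eigenvectors have been studied in proportional dimension \cite{LP} and in spiked models \cite{BKYY}. The appearance of a curve as $d\to\infty$ is thus not new. We know of no earlier result that gives the nearest-neighbor scale between a diffuse cloud and this limiting curve, or the dimension at which the scale changes.

\section{Setup}

Fix an integer $s\ge2$, and let $d\ge s$ and $n\ge s+2$. Let $X_1,\dots,X_n\in\R^d$ be a centered stationary Gaussian sequence with
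\[
\E[X_tX_{t'}^\top]=\rho_{|t-t'|}\Sigma,\qquad \rho_0=1,\qquad \operatorname{rank}\Sigma\ge s .
\]
The autocorrelations are fixed and summable, while $d$ and $\Sigma$ may vary with $n$. Write $T=(\rho_{|t-t'|})_{t,t'\le n}$ and $f(\theta)=\sum_{h\in\mathbb Z}\rho_{|h|}e^{\ii h\theta}$.

\paragraph*{Fitted scores and their radii.}
Let $X$ be the $n\times d$ data matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $u_1,\dots,u_s\in\R^n$ be its leading left singular vectors, with signs chosen by independent fair coins. The standardized PCA scores are
\[
Z_t=\sqrt n\,(u_1(t),\dots,u_s(t))^\top,\qquad t=1,\dots,n .
\]
They are the projections of the $X_t$ on the fitted principal axes, scaled so that $n^{-1}\sum_tZ_tZ_t^\top=I_s$. For $x\in\R^s$ and $1\le k\le n/2$, let $R_{n,k}(x)$ be the $k$th smallest of the distances $|Z_t-x|$. We also put $Z_0=Z_{n+1}=0$ and define the path length $L=\sum_{t=0}^n|Z_{t+1}-Z_t|$.

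\paragraph*{Reference scale.}
Let $d_\Sigma=\tr\Sigma/\|\Sigma\|$, which equals $d$ when $\Sigma=I_d$. Define
\[
m=\max\bigl\{1,\min\{n,(n^4/d_\Sigma)^{1/3}\}\bigr\},\qquad
r_*=\max\bigl\{(k/n)^{1/s},\,m^{-1/(s-1)}\bigr\}.
\]
The two terms in $r_*$ agree when $d_\Sigma$ equals
\[
d_*=n^{1+3/s}k^{3-3/s}.
\]

\section{Main results}

\subsection{A lower bound at most queries}

\begin{assumption}[Spectral peak]\label{a:peak}
There are $c,C>0$ such that $c\theta^2\le f(0)-f(\theta)\le C\theta^2$ for $|\theta|\le\pi$.
\end{assumption}

This holds whenever $\rho_1>0$, all $\rho_h\ge0$, and $\sum_hh^2\rho_h<\infty$.

\begin{theorem}[Lower bound at most queries]\label{t:most}
Under Assumption~\ref{a:peak}, there is $C$, depending only on $(s,f)$, such that $\E L\le Cm$ and
\[
\E\vol\{x\in\R^s:R_{n,k}(x)\le\varepsilon r_*\}\le C\varepsilon^{s-1},\qquad 0<\varepsilon\le1 .
\]
The same holds if the sample mean is subtracted before PCA.
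\end{theorem}

A query drawn independently from a fixed bounded density thus has radius at least of order $r_*$. If $d_\Sigma\gtrsim n^4$, its radius does not even tend to zero in probability.

\subsection{Non-asymptotic upper bound}

\begin{assumption}[Isotropic ARMA$(1,1)$]\label{a:arma}
$\Sigma=I_d$, and $\rho_h=\rho_1a^{h-1}$ for $h\ge2$, where $0\le a<1$ and $0<\rho_1<(1+a)/2$.
\end{assumption}

Assumption~\ref{a:arma} implies Assumption~\ref{a:peak}, and its last inequality says that $\min f>0$. The case $\rho_1=a$ is the AR$(1)$ process. The case $a=0$ is a $1$-dependent moving average.

These sequences are geometrically $\alpha$-mixing, uniformly in $d$. Indeed, for one coordinate the largest linear correlation between past and future at lag $h$ is at most $\sum_{i\ge h}\rho_i/\min f$. For Gaussian sequences this bounds the maximal correlation, which is unchanged by taking independent copies and dominates $\alpha_h$; see \cite{Bradley} and \cite[Appendix~B.3]{GHL}.

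\begin{theorem}[Tail bound]\label{t:tail}
Under Assumption~\ref{a:arma}, for all $A,\Lambda>0$ there is $C$, depending only on $(s,f,A,\Lambda)$, such that
\[
\P\bigl(R_{n,k}(x)>\lambda r_*\bigr)\le C\lambda^{-A}
\qquad\text{for all }|x|\le\Lambda\text{ and }\lambda\ge1 .
\]
\end{theorem}

Theorems~\ref{t:most} and~\ref{t:tail} give $\int_{|x|\le1}\E[R_{n,k}(x)^p]\,dx\asymp r_*^p$ for every $p>0$, uniformly in $n$, $d$ and $k$.

\subsection{Matching lower bound and exact order}

\begin{theorem}[Lower bound at a fixed query]\label{t:fixed}
Under Assumption~\ref{a:arma}, for all $x\ne0$ and $\eta>0$ there are $\varepsilon,m_0>0$, depending only on $(s,f,x,\eta)$, such that $\P(R_{n,k}(x)>\varepsilon r_*)\ge1-\eta$ whenever $m\ge m_0$.
\end{theorem}

The origin has to be excluded. The proof shows that $\E|Z_1|\le Cm/n$, so $R_{n,1}(0)$ is of smaller order than $r_*$ when $d\gg n^{1+3/s}$.

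\begin{theorem}[Exact order]\label{t:exact}
Under Assumption~\ref{a:arma}, fix $x\neq0$ and $p>0$. There are $n_0,c_0>0$ such that, for $n\ge n_0$, $s\le d\le c_0n^4$ and $1\le k\le n/2$,
\[
\E[R_{n,k}(x)^p]\asymp\Bigl(\frac kn\Bigr)^{p/s}+\Bigl(\frac d{n^4}\Bigr)^{p/(3(s-1))}.
\]
All constants depend only on $(s,f,x,p)$. In this range, the moments have the i.i.d.\ order if and only if $d=O(d_*)$.
\end{theorem}

For fixed $k$, the critical dimension is $n^{5/2}$ with two components, $n^2$ with three, and $n^{1.1}$ with thirty.

Neither dependence nor fitting causes the second term alone. If an orthonormal projection to $\R^s$ is chosen independently of the sample, the projected sequence is the same process in dimension $s$. Its radii then have the i.i.d.\ order for every $d$, in the range of $k$ covered by \cite[Theorem~4 and Proposition~B.6]{GHL}. If instead the dependence is removed, we have the following.

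\begin{proposition}[Independent observations]\label{p:iid}
If $T=I_n$ and $\Sigma=I_d$, the fitted scores satisfy $\E[R_{n,k}(x)^p]\asymp(k/n)^{p/s}$ for each $x$ and $p>0$, uniformly in $n$, $d$ and $k$.
\end{proposition}

\section{Entropy estimation}

Section~4.2 of \cite{GHL} applies the Kozachenko--Leonenko estimator \cite{KL} to PCA scores of an AR$(1)$ sample. That design has rank $s$, so PCA is an isometry. At high rank the outcome is different. Let $R^{(t)}$ be the distance from $Z_t$ to its $k$th nearest other score. Up to a bounded deterministic correction, the estimator is
\[
\widehat H=\frac1n\sum_{t=1}^n\log\Bigl(\frac nk\vol B(0,R^{(t)})\Bigr).
\]

\begin{corollary}\label{c:entropy}
Under Assumption~\ref{a:peak}, if $d_\Sigma\le n^4$, then $\E\widehat H\le C-\frac s3\log(d_\Sigma/d_*)$, where $C$ depends only on $(s,f)$.
\end{corollary}

Every fixed standardized projection has entropy $\frac s2\log(2\pi e)$, yet $\E\widehat H\to-\infty$ as $d_\Sigma/d_*\to\infty$. Above the threshold, radii at outside queries are too large and radii at sample points are too small.

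\section{Discussions and limitations}

\paragraph*{Stronger mixing does not help.}
When $a=0$, the $\alpha$-, $\beta$- and $\varphi$-mixing coefficients all vanish beyond lag one, and $\rho_1$ may be any small positive constant. No assumption on their rate of decay can therefore extend the dimension-free bounds of \cite{GHL} to fitted PCA.

\paragraph*{Queries.}
Our queries are points of the score space. A new observation passed through the fitted map is also shrunk toward the origin in high dimension, even under independence \cite{LZW}. We do not study that separate effect.

\paragraph*{Scope of the exact order.}
Theorems~\ref{t:tail}--\ref{t:exact} concern isotropic Gaussian data with known mean, and they use the explicit eigenvectors of the ARMA$(1,1)$ covariance. For other spectra, other marginal covariances and sample centering, we prove only Theorem~\ref{t:most}. We do not track the dependence of the constants on $s$.

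\appendix
\section{Proofs}

\begin{table}[h]
\centering
\caption{Notation for the proofs.}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\tau_1\ge\dots\ge\tau_n$; $w_j$ & Eigenvalues and orthonormal eigenvectors of $T$\\
$e_j(t)=\sqrt n\,w_j(t)$ & Rescaled temporal modes\\
$\gamma_j=(\langle u_i,w_j\rangle)_{i\le s}$ & Coefficients of the scores: $Z_t=\sum_je_j(t)\gamma_j$\\
$\Gamma$ & The $n\times s$ matrix with rows $\gamma_j^\top$; $\Gamma^\top\Gamma=I_s$\\
$\bar\nu=(\sum_jj^2|\gamma_j|^2)^{1/2}$ & Effective frequency of the scores\\
$D_t=Z_{t+1}-Z_t$ & Increments, $0\le t\le n$\\
\bottomrule
\end{tabular}
\end{table}

We first show that $\bar\nu\lesssim m$, which gives Theorem~\ref{t:most}. We then show that the coefficients are spread over order $m$ modes, and randomize them by rotations within blocks of modes. Fourier estimates for the randomized scores give Theorems~\ref{t:tail} and~\ref{t:fixed}.

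Constants $c,C$ may depend on $(s,f)$ and on parameters declared fixed, but never on $n,d,k$ or $\Sigma$. The threshold $m_0$ is increased finitely many times. Note that $n\ge m$. We normalize $\|\Sigma\|=1$ and write $X=T^{1/2}W\Sigma^{1/2}$, where $W$ has independent $N(0,1)$ entries.

\begin{lemma}[Gaussian case of Theorem~1.1 of \cite{JLPY}]\label{l:dev}
Let $V$ be a subset of the unit ball of $\R^n$, and let $\mathsf w(V)=\E\sup_{v\in V}\langle G,v\rangle$ with $G\sim N(0,I_n)$. For $y\ge0$, with probability at least $1-3e^{-y^2}$,
\[
\sup_{v\in V}\Bigl||\Sigma^{1/2}W^\top v|-\sqrt{d_\Sigma}\,|v|\Bigr|\le C(\mathsf w(V)+y),
\]
where $C$ is an absolute constant.
\end{lemma}

\subsection{Proof of Theorem~\ref{t:most}}

For a unit vector $u\in\R^n$, extended by zero, put
\[
\mathcal E(u)=\sum_{t=0}^n(u(t+1)-u(t))^2,\qquad \nu(u)^2=\sum_jj^2\langle u,w_j\rangle^2,\qquad v(u)=(T/f(0))^{1/2}u .
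\]
By Parseval's identity and Assumption~\ref{a:peak}, $f(0)-u^\top Tu\asymp\mathcal E(u)$. The form $\mathcal E$ has eigenvalues $4\sin^2(\pi j/(2n+2))$, so the min--max principle gives $f(0)-\tau_j\asymp j^2/n^2$. Hence
\begin{equation}\label{e:energy}
1-|v(u)|\asymp\mathcal E(u)\asymp\nu(u)^2/n^2 .
\end{equation}
Since $\bar\nu^2=\sum_{i\le s}\nu(u_i)^2$, we obtain the deterministic bounds
\begin{equation}\label{e:length}
\sum_{t=0}^n|D_t|^2\le C\bar\nu^2/n,\qquad L\le C\bar\nu .
\end{equation}

\begin{lemma}\label{l:freq}
Under Assumption~\ref{a:peak}, with or without centering, $\P(\bar\nu>C_1M)\le Ce^{-M}$ for all $M\ge m$.
\end{lemma}

\begin{proof}
Write $v_j=\langle v,w_j\rangle$ and $V_\nu=\{v:|v|\le1,\ \sum_jj^2v_j^2\le\nu^2\}$. On this set $\sum_j(1+j^2/\nu^2)v_j^2\le2$, so Cauchy--Schwarz gives
\[
\mathsf w(V_\nu)^2\le2\sum_{j\ge1}(1+j^2/\nu^2)^{-1}\le\pi\nu .
\]
Also $v(u)\in V_{\nu(u)}$. Apply Lemma~\ref{l:dev} with $\nu=2^iM$ and $y=\sqrt\nu$ for all $i\ge0$. With probability at least $1-Ce^{-M}$, every unit vector $u$ satisfies
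\begin{equation}\label{e:dev}
\Bigl|f(0)^{-1/2}|X^\top u|-\sqrt{d_\Sigma}\,|v(u)|\Bigr|\le C\sqrt{\nu(u)\vee M}.
\end{equation}
Unit vectors in the span of $w_1,\dots,w_{s+1}$ have $\nu(u)\le s+1$. By \eqref{e:energy} and \eqref{e:dev},
\[
f(0)^{-1/2}\sigma_{s+1}\ge\sqrt{d_\Sigma}\,(1-C/n^2)-C\sqrt M,
\]
where $\sigma_{s+1}=0$ if $X$ has rank $s$. For $i\le s$ we have $|X^\top u_i|\ge\sigma_{s+1}$. This remains true after centering, by interlacing and because $u_i$ is then orthogonal to constants. Using \eqref{e:energy} and \eqref{e:dev} again,
\[
\nu(u_i)^2\le C+Cn^2d_\Sigma^{-1/2}\sqrt{\nu(u_i)\vee M}.
\]
If $m<n$, then $n^2d_\Sigma^{-1/2}\le M^{3/2}$, and so $\nu(u_i)\le CM$. If $m=n$, then $\nu(u_i)\le n\le M$ trivially.
\end{proof}

Lemma~\ref{l:freq} and \eqref{e:length} give $\E\bar\nu^2\le Cm^2$ and $\E L\le Cm$. Let $S_r=\{x:R_{n,k}(x)\le r\}$. Each point of $S_r$ lies in at least $k$ of the balls $B(Z_t,r)$, so $\vol S_r\le Cnr^s/k$. Marking the polygonal path through the scores at arc-length spacing $r$ covers $S_r$ by at most $L/r+1$ balls of radius $2r$. Thus
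\[
\E\vol S_r\le C\min\{nr^s/k,\ mr^{s-1}+r^s\}.
\]
Take $r=\varepsilon r_*$ and use $r_*\le1$. \qed

\subsection{Reduction to random rotations}

Assumption~\ref{a:arma} is in force from here through Section~\ref{s:exact}. Then
\[
f(\theta)=1+\frac{2\rho_1(\cos\theta-a)}{1+a^2-2a\cos\theta}
\]
is smooth, positive and strictly decreasing on $[0,\pi]$. Let $\phi(\theta)=-\arg(1-ae^{\ii\theta})$. This function is smooth, vanishes at $0$ and $\pi$, and has $\phi'\ge-a/(1+a)>-1/2$. For $1\le j\le n$ define $\theta_j\in(0,\pi)$ by $(n+1)\theta_j+2\phi(\theta_j)=j\pi$. Then
\begin{equation}\label{e:theta}
\theta_j\asymp j/n,\qquad\theta_{j+1}-\theta_j=\pi/n+O(n^{-2}).
\end{equation}
The next lemma is essentially classical \cite{KMS}.

\begin{lemma}\label{l:modes}
We have $\tau_j=f(\theta_j)$, and we may take $e_j(t)=\kappa_j\sin(t\theta_j+\phi(\theta_j))$ with $\kappa_j=\sqrt2+O(1/n)$. Moreover $|e_j(n+1-t)|=|e_j(t)|$.
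\end{lemma}

\begin{proof}
Let $\mathsf H$ have ones next to the diagonal, $a$ in positions $(1,1)$ and $(n,n)$, and zeros elsewhere. Then
\[
T=I+\rho_1(\mathsf H-2aI)\bigl((1+a^2)I-a\mathsf H\bigr)^{-1}.
\]
This is immediate for $a=0$. For $a>0$ it holds because the matrix $(a^{|t-t'|})$ has inverse $((1+a^2)I-a\mathsf H)/(1-a^2)$.

The sequence $y_t=\sin(t\theta_j+\phi(\theta_j))$ satisfies $y_{t-1}+y_{t+1}=2y_t\cos\theta_j$, $y_0=ay_1$ and $y_{n+1-t}=(-1)^{j+1}y_t$. Hence $\mathsf Hy=2y\cos\theta_j$ and $Ty=f(\theta_j)y$. Finally,
\[
\sum_{t=1}^ny_t^2=\frac n2+\frac{\sin(\theta_j+2\phi(\theta_j))}{2\sin\theta_j}=\frac n2+O(1).\qedhere
\]
\end{proof}

Fix an integer $q\ge1$ and put $b=4q$. Given $K\ge1$, let $J$ be the largest multiple of $b$ not exceeding $\min\{n,Km\}$. Divide $\{1,\dots,J\}$ into consecutive \emph{blocks} $B$ of size $b$. Let $\Gamma_B$ be the $b\times s$ submatrix of $\Gamma$ with rows in $B$, and put $M_B=\Gamma_B^\top\Gamma_B$ and $e_B(t)=(e_j(t))_{j\in B}$. Part (ii) below is incompressibility in the sense of Rudelson and Vershynin \cite{RV}.

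\begin{lemma}\label{l:spread}
There are $K,\delta,m_0>0$ such that, for $m\ge m_0$, the following event $\Omega$ has probability at least $1-Ce^{-cm}$:
\begin{enumerate}
\item[(i)] $\sum_B(\max B)^2\tr M_B+\sum_{j>J}j^2|\gamma_j|^2\le(bC_1m)^2$;
\item[(ii)] $\sum_{B\notin\mathcal S}M_B\succeq\delta I_s$ for every family $\mathcal S$ of at most $\delta m$ blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:freq} we may work on the event $\bar\nu\le C_1m$, which implies (i).

\emph{Step 1 (a lower bound on $\sigma_s$).} We claim that a $j\times d$ standard Gaussian matrix $W_j$ satisfies $\sigma_s(W_j)\ge\sqrt d+\sqrt j/4$ with probability at least $1-Ce^{-cj}$. We may assume that $j$ is large. If $d<3s$, Lemma~\ref{l:dev} applied to the first $s$ columns gives $\sigma_s(W_j)\ge\sqrt j/2$ with this probability, which suffices.

If $d\ge3s$, Householder transformations reduce $W_j$ to lower bidiagonal form, with diagonal entries distributed as $\chi_d,\chi_{d-1},\dots$ and subdiagonal entries as $\chi_{j-1},\chi_{j-2},\dots$ \cite{Silv}. The rows and columns numbered $3i-2$ and $3i-1$, for $i\le s$, form a direct sum of $s$ triangular $2\times2$ matrices. Each has norm at least half the sum of its three entries. The claim follows from $\P(\chi_N<\sqrt N-1-y)\le e^{-y^2/2}$ with $y=\sqrt j/12$.

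Project $X$ on $w_1,\dots,w_j$ with $j=\lfloor c'm\rfloor$, so that $\sigma_s\ge\sqrt{\tau_j}\,\sigma_s(W_j)$. Since $m>1$, both $\sqrt d$ and $\sqrt j$ are at most $n^2m^{-3/2}$. For small enough $c'$, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{e:gain}
f(0)^{-1/2}\sigma_s\ge\sqrt d+\tfrac14\sqrt j-Cj^2m^{-3/2}\ge\sqrt d+c_1\sqrt m .
\end{equation}
Here $c_1$ does not depend on $K$ or $\delta$.

\emph{Step 2 (excluding concentrated vectors).} Let $V$ consist of those $v\in V_{C_1m}$ for which $\sum_{B\notin\mathcal S}\sum_{j\in B}v_j^2\le\delta$ for some family $\mathcal S$ of at most $\delta m$ blocks. There are at most $(eK/\delta)^{\delta m}$ such families. Treating separately the coordinates beyond $J$, the blocks outside $\mathcal S$ and the blocks in $\mathcal S$ gives
\[
\mathsf w(V)\le\Bigl(\sqrt b+C_1\sqrt{2m/K}\Bigr)+\sqrt{\delta Km}+\Bigl(\sqrt{b\delta m}+\sqrt{2\delta m\log(eK/\delta)}\Bigr).
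\]
For the first bracket, either $n-J<b$, or $J\ge Km/2$ and we use $\sum_{j>J}j^{-2}\le1/J$.

Choosing $K$ large, then $\delta$ small, then $m_0$ large makes $\mathsf w(V)/\sqrt m$ as small as we wish. Lemma~\ref{l:dev} then gives $\sup_{v\in V}|W^\top v|<\sqrt d+c_1\sqrt m$ with probability at least $1-3e^{-cm}$. If (ii) fails, some unit vector $u$ in the span of $u_1,\dots,u_s$ has $v(u)\in V$. Since $|X^\top u|\ge\sigma_s$, this contradicts \eqref{e:gain}.
\end{proof}

Now fix a deterministic $\Gamma\in\Omega$ with $\Gamma^\top\Gamma=I_s$. Call $B$ \emph{light} if $\tr M_B\le4s/(\delta m)$. At most $\delta m/4$ blocks are not light. Let $\P_*$ be the law of the scores when each light $\Gamma_B$ is replaced by $O_B^\top\Gamma_B$, where the $O_B$ are independent and Haar distributed on $SO(b)$. Under $\P_*$,
\begin{equation}\label{e:random}
Z_t=H_t+\sum_{B\text{ light}}Y_{B,t},\qquad Y_{B,t}=\Gamma_B^\top O_Be_B(t),
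\end{equation}
where the $H_t$ are deterministic and $\sum_t|H_t|^2\le ns$. Each $Y_{B,t}$ is centered, is bounded by $Cm^{-1/2}$, and has covariance $|e_B(t)|^2M_B/b$. Rotations preserve every $M_B$, so (i) gives $\bar\nu\le Cm$ surely under $\P_*$.

\begin{lemma}\label{l:reduce}
For $m\ge m_0$ and every event $E$ determined by the scores,
\[
\P(E)\le Ce^{-cm}+C\sup_{\Gamma\in\Omega}\P_*(E)^{1/2}.
\]
\end{lemma}

\begin{proof}
Under $\P$, the vectors $X^\top w_j$ are independent with laws $N(0,\tau_jI_d)$. Let $\Q$ be the law obtained by replacing $\tau_j$ with $\tau_{\min B}$ for every $j\in B$ and every block $B$. Put $\epsilon_j=\tau_j/\tau_{\min B}-1$. Since $|f'(\theta)|\le C\theta$, \eqref{e:theta} gives $|\epsilon_j|\le CJ/n^2\le1/2$. Therefore
\[
\E_\Q\Bigl(\frac{d\P}{d\Q}\Bigr)^2=\prod_{j\le J}(1-\epsilon_j^2)^{-d/2}\le\exp(CdJ^3/n^4)\le C .
\]
By Cauchy--Schwarz, $\P(E)\le\P(\Omega^c)+C\,\Q(E\cap\Omega)^{1/2}$.

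Under $\Q$, the law of $X$, and hence of $\Gamma$, is invariant under rotations within blocks. We may thus apply independent Haar rotations to all blocks without changing this law or the event $\Omega$. Conditioning on the original $\Gamma$ and on the rotations of the blocks that are not light gives $\Q(E\cap\Omega)\le\sup_\Gamma\P_*(E)$.
\end{proof}

\subsection{Fourier estimates}

Define
\[
I_l=\Bigl\{t:\frac{2l-1}{2q+1}\le\frac tn\le\frac{2l}{2q+1}\Bigr\}\quad(1\le l\le q),\qquad\Delta(h)=\min\{1,m|h|/n\}.
\]
Fix $\varepsilon_0\in(0,1)$, and call $t$ \emph{interior} if $\min\{t,n+1-t\}\ge\varepsilon_0n/m$. For large $m$, all times in the $I_l$ are interior.

\begin{lemma}\label{l:frame}
For $m\ge m_0$ the following hold.
\begin{enumerate}
\item[(a)] Let $t_l,t_l'\in I_l$ and $h_l=t_l'-t_l$ for $l\le q$. All but at most $\delta m/4$ blocks satisfy, for all $y,y'\in\R^q$,
\[
\Bigl|\sum_l\bigl(y_le_B(t_l)+y_l'e_B(t_l')\bigr)\Bigr|^2\ge c\sum_l\bigl[(y_l+y_l')^2+\Delta(h_l)^2(y_l'-y_l)^2\bigr].
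\]
\item[(b)] If $t$ is interior, all but at most $\delta m/4$ blocks satisfy $|e_B(t)|\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small. Suppose that $0<h<\epsilon n$ and that $\vartheta_1<\dots<\vartheta_J$ have gaps of order $h/n$. The set $\{|\sin\vartheta|<\epsilon\Delta(h)\}$ consists of intervals of length at most $\pi\epsilon\Delta(h)$ around the multiples of $\pi$. Hence
\begin{equation}\label{e:count}
\#\{j:|\sin\vartheta_j|<\epsilon\Delta(h)\}\le\Bigl(\frac{CJh}n+2\Bigr)\Bigl(\frac{C\epsilon\Delta(h)n}h+1\Bigr)\le C\epsilon m+2,
\end{equation}
with $C$ independent of $\epsilon$.

(b) By symmetry assume $t\le(n+1)/2$, and put $\vartheta_j=t\theta_j+\phi(\theta_j)$. If $t<\epsilon n$, then \eqref{e:count} applies with $h=t$, because $\phi'>-1/2$. Since $\Delta(t)\ge\varepsilon_0$, this proves the claim for small $\epsilon$. If $t\ge\epsilon n$, consecutive phases differ by $\pi t/n+O(1/n)\in[\epsilon,2\pi/3]$. One of any two consecutive sines is then bounded away from zero.

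(a) Write $j_B=\min B$. Discard $B$ if $j_B\le\epsilon m$, or if some $l$ has $0<|h_l|<\epsilon n$ and $|\sin(h_l\theta_{j_B})|<\epsilon\Delta(h_l)$. By \eqref{e:count}, we can fix $\epsilon$ so that at most $\delta m/4$ blocks are discarded.

Suppose that no pair $(c,m_0)$ works for the remaining blocks. Put $\alpha_l=y_l+y_l'$ and $\beta_l=\Delta(h_l)(y_l'-y_l)$. Then there is a sequence of instances with $m\to\infty$ and $\sum_l(\alpha_l^2+\beta_l^2)=1$ along which the vector on the left tends to zero. Its entry with index $j$, divided by $\kappa_j$, equals
\begin{equation}\label{e:entry}
\sum_l\Bigl[\alpha_l\cos\psi'_{l,j}\sin\psi_{l,j}+\beta_l\frac{\sin\psi'_{l,j}}{\Delta(h_l)}\cos\psi_{l,j}\Bigr],
\end{equation}
where $\psi_{l,j}=\frac12(t_l+t_l')\theta_j+\phi(\theta_j)$ and $\psi'_{l,j}=\frac12h_l\theta_j$. If $h_l=0$, then $\beta_l=0$ and the second term is absent.

Pass to a subsequence on which $\alpha_l$, $\beta_l$, $\Delta(h_l)$, $t_l/n$, $t_l'/n$ and $n\theta_{j_B}/m$ converge, and each $h_l$ is either always zero or of constant sign. By \eqref{e:theta} we may also assume that, modulo $2\pi$,
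\[
\psi_{l,j_B+i}\to\psi_l+i\omega_l,\qquad\psi'_{l,j_B+i}\to\psi_l'+i\omega_l'\qquad(0\le i<b).
\]
Here $\omega_l-\omega_l'$ and $\omega_l+\omega_l'$ are the limits of $\pi t_l/n$ and $\pi t_l'/n$. As a function of $i$, the $l$th term of \eqref{e:entry} has one of three limits.
\begin{itemize}
\item Suppose $\omega_l'\ne0$. Then $\Delta(h_l)=1$ eventually. The limit is a sum of two sinusoids with distinct frequencies $\omega_l\mp\omega_l'$ and coefficients $(\alpha_l\mp\beta_l)/2$.
\item Suppose $\omega_l'=0$ and $\lim\Delta(h_l)>0$. Then $\sin2\psi_l'\ne0$, because $B$ was not discarded. The limit is $c'\alpha_l\sin(\psi_l+i\omega_l)+c''\beta_l\cos(\psi_l+i\omega_l)$ with $c',c''\ne0$.
\item Suppose $\Delta(h_l)\to0$. Then $\psi'_{l,j}\to0$. If $h_l\neq0$, the ratio in \eqref{e:entry} tends to $\pm\lim n\theta_{j_B}/(2m)$, which is nonzero because $j_B>\epsilon m$. If $h_l=0$, then $\beta_l=0$. Either way the limit has the form of the preceding case.
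\end{itemize}
For different $l$, the frequencies lie in disjoint closed subintervals of $(0,\pi)$. Since some $(\alpha_l,\beta_l)$ is nonzero, the limit of \eqref{e:entry} is a nontrivial combination of at most $4q$ distinct complex exponentials in $i$. It vanishes at $b=4q$ consecutive integers. This contradicts the invertibility of the Vandermonde matrix.
\end{proof}

\begin{lemma}\label{l:fourier}
Fix $\Lambda'>0$. For $m\ge m_0$ the following hold, uniformly in $\Gamma\in\Omega$.
\begin{enumerate}
\item[(a)] For $t_l,t_l'\in I_l$ and $\xi_l,\xi_l'\in\R^s$,
\[
\Bigl|\E_*e^{\ii\sum_l(\xi_l\cdot Z_{t_l}+\xi_l'\cdot Z_{t_l'})}\Bigr|\le C\prod_l(1+|\xi_l+\xi_l'|)^{-s-2}\bigl(1+\Delta(t_l'-t_l)|\xi_l'-\xi_l|\bigr)^{-s-2}.
\]
\item[(b)] For interior $t$, the light blocks can be split into two families such that the sum of the $Y_{B,t}$ over each family has a density bounded by $C$.
\item[(c)] For interior $t$, the density of $Z_t-H_t$ is at least $c$ on $B(0,\Lambda')$.
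\end{enumerate}
\end{lemma}

\begin{proof}
For Haar $O\in SO(b)$ there is $c_b>0$ such that every $b\times b$ matrix $A$ satisfies
\begin{equation}\label{e:haar}
|\E e^{\ii\langle O,A\rangle}|\le(1+\|A\|_F^2)^{-c_b}.
\end{equation}
Indeed, $\langle O,A\rangle$ has mean zero and variance $\|A\|_F^2/b$, which gives \eqref{e:haar} near $A=0$. For $A\ne0$ it is a nonconstant continuous function on a connected group, so the left side is below one. For large $A$ we use the following fact: a smooth measure on a compact connected real-analytic submanifold that lies in no affine hyperplane has a Fourier transform with power decay \cite[Chapter~VIII, \S3.2]{Stein}. The three ranges combine for small $c_b$.

(a) The random part of the exponent is $\ii\sum_{B\text{ light}}\langle O_B,A_B\rangle$, where
\[
A_B=\sum_l\bigl(\Gamma_B\xi_l\,e_B(t_l)^\top+\Gamma_B\xi_l'\,e_B(t_l')^\top\bigr).
\]
Let $\zeta=(\zeta_1,\dots,\zeta_{2q})$ list the vectors $\xi_l+\xi_l'$ and $\Delta(t_l'-t_l)(\xi_l'-\xi_l)$, and put $z_B=\sum_i|\Gamma_B\zeta_i|^2$. Let $\mathcal G$ be the family of light blocks satisfying Lemma~\ref{l:frame}(a). Applying that lemma to each row of $A_B$ gives $\|A_B\|_F^2\ge cz_B$ for $B\in\mathcal G$.

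Lightness gives $z_B\le z_{\max}:=4s|\zeta|^2/(\delta m)$, and Lemma~\ref{l:spread}(ii) gives $\sum_{\mathcal G}z_B\ge\delta|\zeta|^2$. By concavity, $\log(1+cz_B)\ge(z_B/z_{\max})\log(1+cz_{\max})$. By independence and \eqref{e:haar}, the characteristic function therefore has modulus at most
\begin{equation}\label{e:decay}
(1+c|\zeta|^2/m)^{-cm}\le C(1+|\zeta|)^{-2q(s+2)} .
\end{equation}
The last step holds for large $m$, because $(1+y/\mu)^\mu$ increases with $\mu$. This proves (a).

(b) Now let $\mathcal G$ be the light blocks satisfying Lemma~\ref{l:frame}(b), so that $\sum_{\mathcal G}M_B\succeq\delta I_s$. With independent fair signs, $\E\|\sum_{\mathcal G}\pm M_B\|_F^2\le C/m$. For large $m$, some choice of signs thus splits $\mathcal G$ into two parts, each with $\sum M_B\succeq\delta I_s/3$. Add the remaining light blocks to the first part. The argument for \eqref{e:decay}, with the single vector $\zeta=\xi$, bounds the characteristic function of each partial sum by $C(1+|\xi|)^{-s-2}$. Fourier inversion gives (b).

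(c) The covariance of $Z_t-H_t$ lies between $cI_s$ and $CI_s$, and its summands are $O(m^{-1/2})$. Any sequence of instances with $m\to\infty$ has a subsequence on which the covariances converge. On it, Lindeberg's theorem gives a nondegenerate Gaussian limit. The characteristic functions are dominated by $C(1+|\xi|)^{-s-2}$, so the densities converge uniformly. A sequence violating (c) is therefore impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{t:tail}}

Fix $q\ge(8s+8)A$ and $\varepsilon_0=1/2$. At least $n/2$ scores satisfy $|Z_t|^2\le2s$, so
\begin{equation}\label{e:bounded}
R_{n,k}(x)\le R_0:=\Lambda+\sqrt{2s}.
\end{equation}
Only $\lambda<R_0/r_*$ matters. After replacing $\lambda$ by $\lambda/R_0$ and enlarging $C$, we may assume that $\lambda$ is large and that $r:=\lambda r_*\le1$. Then
\begin{equation}\label{e:scales}
\frac k{nr^s}\le\frac1\lambda,\qquad\frac1{mr^{s-1}}\le\frac1\lambda,\qquad m\ge\lambda\ge m_0 .
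\end{equation}

Work under $\P_*$. The set $G_l=\{t\in I_l:|H_t|^2\le2sn/|I_l|\}$ contains at least half of $I_l$, and $|H_t|\le C$ on it. Fix a smooth probability density $g$ supported in the unit ball of $\R^s$. Put $g_\varrho=\varrho^{-s}g(\cdot/\varrho)$ and
\[
F_l(\varrho)=\frac1{|G_l|}\sum_{t\in G_l}g_\varrho(Z_t-x),\qquad r'=\max\{r,\lambda^{-1/(4s+4)}\}.
\]
We show that the coarse averages $F_l(r')$ are bounded below, and that the fine averages $F_l(r)$ are unlikely to differ from them in all $q$ windows at once.

\emph{Step 1 (coarse averages).} Lemma~\ref{l:fourier}(c) gives $\E_*F_l(r')\ge c_2>0$. For two choices $O,\tilde O$ of the rotations, orthonormality of the $w_j$ gives
\[
\frac1n\sum_t|Z_t-\tilde Z_t|^2=\sum_{B\text{ light}}\|\Gamma_B^\top(O_B-\tilde O_B)\|_F^2\le\frac Cm\sum_{B\text{ light}}\|O_B-\tilde O_B\|_F^2 .
\]
Thus $F_l(r')$ has Lipschitz constant at most $C(r')^{-s-1}m^{-1/2}$ for this product metric. On any product of copies of $SO(b)$, a $1$-Lipschitz function falls below its mean by $y$ with probability at most $e^{-(b-2)y^2/24}$ \cite[Theorem~5.17]{Meckes}. Hence
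\begin{equation}\label{e:coarse}
\P_*\bigl(F_l(r')\le c_2/2\bigr)\le\exp\bigl(-cm(r')^{2s+2}\bigr)\le e^{-c\sqrt\lambda}.
\end{equation}

\emph{Step 2 (fine averages).} We claim that
\begin{equation}\label{e:fine}
\E_*\prod_{l=1}^q\bigl(F_l(r)-F_l(r')\bigr)^2\le C\lambda^{-q/(4s+4)}.
\end{equation}
This is trivial if $r'=r$, so let $r'=\lambda^{-1/(4s+4)}>r$. The function $\Psi=g_r-g_{r'}$ satisfies $|\widehat\Psi(\xi)|\le C\min\{1,r'|\xi|\}$ and $\int|\widehat\Psi|\le Cr^{-s}$. Expand the product and apply Fourier inversion to each of its $2q$ factors. By Lemma~\ref{l:fourier}(a), the left side of \eqref{e:fine} is at most
\[
C\prod_{l=1}^q\Bigl[n^{-2}\sum_{t,t'\in I_l}\mathcal I(\Delta(t'-t))\Bigr],\qquad
\mathcal I(\Delta)=\iint\frac{|\widehat\Psi(\xi)\widehat\Psi(\xi')|\,d\xi\,d\xi'}{(1+|\xi+\xi'|)^{s+2}(1+\Delta|\xi'-\xi|)^{s+2}}.
\]
Integrating first in $\xi'$ gives $\mathcal I(\Delta)\le Cr^{-s}$. Changing variables to $\xi+\xi'$ and $\xi'-\xi$ gives $\mathcal I(\Delta)\le C\Delta^{-s}$ and $\mathcal I(1)\le Cr'$. Since $s\ge2$, each bracket is at most
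\[
Cr'+\frac Cn\Bigl(r^{-s}+\frac nm\int_0^\infty\min\{r^{-s},z^{-s}\}\,dz\Bigr)\le C\Bigl(r'+\frac1{nr^s}+\frac1{mr^{s-1}}\Bigr).
\]
By \eqref{e:scales} this is at most $Cr'$, which proves \eqref{e:fine}.

\emph{Step 3 (conclusion).} If $R_{n,k}(x)>r$, then $F_l(r)\le Ck/(nr^s)\le c_2/4$ for every $l$. Outside the events in \eqref{e:coarse}, the product in \eqref{e:fine} is then at least $(c_2/4)^{2q}$. Markov's inequality gives
\[
\P_*(R_{n,k}(x)>r)\le qe^{-c\sqrt\lambda}+C\lambda^{-q/(4s+4)}\le C\lambda^{-2A}.
\]
Lemma~\ref{l:reduce} and $m\ge\lambda$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{t:fixed}}

Take $q=1$. We first handle the ends of the path under $\P$. The law of $\Gamma$ is invariant under a change of sign of any row, so $\E[\gamma_j\cdot\gamma_{j'}]=0$ for $j\ne j'$. Set $e_j(0)=e_j(n+1)=0$. Lemma~\ref{l:modes} gives $|e_j(t+1)-e_j(t)|\le Cj/n$ for $0\le t\le n$, and hence
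\[
\E|D_t|^2\le C\,\E\bar\nu^2/n^2\le Cm^2/n^2 .
\]
Summing increments from the two ends gives $\E\max_{t\text{ not interior}}|Z_t|\le C\varepsilon_0$, with $C$ independent of $\varepsilon_0$. Fix $\varepsilon_0$ so that
\[
E_0=\{|Z_t|<|x|/2\text{ for all }t\text{ that are not interior}\}
\]
has probability at least $1-\eta/2$.

Let $r=\varepsilon r_*$ with $\varepsilon\le\min\{1,|x|/4\}$, and put $E=E_0\cap\{R_{n,k}(x)\le r\}$. On $E_0$, only interior times can have $|Z_t-x|\le2r$. By Lemma~\ref{l:fourier}(b) and Markov's inequality,
\begin{equation}\label{e:first}
\P_*(E)\le Cnr^s/k .
\end{equation}

On $E$, the path visits $B(x,r)$ and later reaches $Z_{n+1}=0$, which is outside $B(x,2r)$. Following it until it first leaves the larger ball shows that
\[
\sum_{t\text{ interior}}|D_t|\,\mathbf 1\{|Z_t-x|\le2r\}\ge r .
\]
For an interior $t$, use \eqref{e:random} and the two families of Lemma~\ref{l:fourier}(b) to write $D_t=D^{(0)}+D^{(1)}+D^{(2)}$. Here $D^{(0)}$ is deterministic, and $D^{(1)}$ and $D^{(2)}$ are centered and depend only on their own families. By orthogonality, $\E_*|D^{(i)}|\le(\E_*|D_t|^2)^{1/2}$ for each $i$. Given the rotations in either family, $Z_t$ has a bounded density. Therefore
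\[
\E_*\bigl[|D_t|\,\mathbf 1\{|Z_t-x|\le2r\}\bigr]\le Cr^s(\E_*|D_t|^2)^{1/2}.
\]
By Cauchy--Schwarz, \eqref{e:length} and $\bar\nu\le Cm$, we have $\sum_t(\E_*|D_t|^2)^{1/2}\le Cm$. Markov's inequality now gives
\begin{equation}\label{e:second}
\P_*(E)\le Cmr^{s-1}.
\end{equation}

By the definition of $r_*$, one of \eqref{e:first} and \eqref{e:second} yields $\P_*(E)\le C\varepsilon$. Lemma~\ref{l:reduce} gives
\[
\P(R_{n,k}(x)\le\varepsilon r_*)\le\eta/2+Ce^{-cm}+C\sqrt\varepsilon .
\]
Choose $\varepsilon$ small and $m_0$ large. \qed

\subsection{Proof of Theorem~\ref{t:exact}}\label{s:exact}

Take $m_0\ge1$ from Theorem~\ref{t:fixed} with $\eta=1/2$, and put $n_0=m_0$ and $c_0=m_0^{-3}$. Then $m\ge m_0$, so $\E[R_{n,k}(x)^p]\ge(\varepsilon r_*)^p/2$. Integrating Theorem~\ref{t:tail} with $A>p$ gives $\E[R_{n,k}(x)^p]\le Cr_*^p$.

If $d\ge n$, then $m^{-1/(s-1)}=(d/n^4)^{1/(3(s-1))}$. If $d<n$, both quantities are at most $n^{-1/(s-1)}\le(k/n)^{1/s}$. Thus $r_*^p$ has the stated order. The ratio of its second term to its first is $(d/d_*)^{p/(3(s-1))}$, which gives the threshold. \qed

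\subsection{Proofs of Proposition~\ref{p:iid} and Corollary~\ref{c:entropy}}

\begin{proof}[Proof of Proposition~\ref{p:iid}]
By rotation invariance, $(u_1,\dots,u_s)$ is a uniform orthonormal frame for every $d\ge s$. Each $Z_t$ has density proportional to $(1-|z|^2/n)^{(n-s-2)/2}$ on $\{|z|^2<n\}$, and this density is bounded uniformly in $n$. Markov's inequality gives $\P(R_{n,k}(x)\le r)\le Cnr^s/k$, and the lower bound follows as in \cite[Theorem~4]{GHL}.

For the upper bound, represent $Z_t=S^{-1/2}G_t$, where the $G_t$ are independent $N(0,I_s)$ vectors and $S=n^{-1}\sum_tG_tG_t^\top$. By Lemma~\ref{l:dev}, $\E\|S^{1/2}-I\|^p\le Cn^{-p/2}$, and $S\succeq I/4$ except with probability $Ce^{-cn}$. When $S\succeq I/4$,
\[
R_{n,k}(x)\le2R^G+2|x|\,\|S^{1/2}-I\|,
\]
where $R^G$ is the $k$th smallest of the $|G_t-x|$. Take $R_0$ from \eqref{e:bounded} with $\Lambda=|x|$. The ball $B(x,r)$ has Gaussian mass at least $cr^s$ for $r\le R_0$, so the binomial Chernoff bound gives $\E(R^G\wedge R_0)^p\le C(k/n)^{p/s}$. Combine these bounds with \eqref{e:bounded} and $n^{-1/2}\le(k/n)^{1/s}$.
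\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:entropy}]
Since $k\le n/2$, one of the intervals $[t,t+k]$ and $[t-k,t]$ lies in $[1,n]$. The length of the path over that interval bounds $R^{(t)}$. Each increment is used at most $2k$ times, so $n^{-1}\sum_tR^{(t)}\le2kL/n$. Jensen's inequality and Theorem~\ref{t:most} give
\[
\E\widehat H\le C+s\log m+(s-1)\log(k/n).
\]
For $d_\Sigma\le n^4$ we have $m\le(n^4/d_\Sigma)^{1/3}$, so the right side is at most $C-\frac s3\log(d_\Sigma/d_*)$.
\end{proof}

\end{document}
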